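# Very compact quadratizations of Boolean functions force symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract** A quadratization expresses a function of binary variables as the minimum of a quadratic polynomial over auxiliary binary variables. Several symmetric Boolean functions of $n$ variables are known to need about $\log n$ auxiliary variables, whereas the disjunction of $n$ variables needs at most one. We ask how few auxiliary variables a Boolean (that is, 0/1-valued) function can need when no two of its variables are interchangeable. We prove that the minimum is
$$\sqrt{\log n}+\tfrac14\log\log n+O(1).$$
The lower bound holds for every such function, and more generally for functions with integer values in a fixed range. It is attained, up to the additive constant, by functions that no nontrivial permutation of the variables preserves. For monotone Boolean functions without interchangeable variables, the minimum is $(1+o(1))\log n/\log\log n$. We also show that a family of Boolean functions can be quadratized with a bounded number of auxiliary variables if and only if it has conjunctive normal forms with a bounded number of clauses.

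**Keywords** pseudo-Boolean functions · quadratic binary optimization · reformulation methods · partial symmetry · threshold functions

**Mathematics Subject Classification (2010)** 90C09 · 06E30 · 90C20

## 1 Introduction.

A real-valued function on $\{0,1\}^n$ is called pseudo-Boolean, and it is called Boolean if its values are 0 or 1. A common way to minimize such a function is to rewrite it as a quadratic function of more variables and to call a quadratic solver. We use the exact version of this reformulation, as formalized by Anthony, Boros, Crama and Gruber [2].

**Definition 1** A *quadratization* of $f:\{0,1\}^n\to\mathbb R$ with $m$ *auxiliary variables* is a polynomial $g(x,y)$ of degree at most two such that
$$f(x)=\min_{y\in\{0,1\}^m}g(x,y)\qquad\text{for every }x\in\{0,1\}^n.$$
We denote by $q(f)$ the smallest possible $m$.

Rosenberg [15] showed that a quadratization always exists. The largest value of $q(f)$ is $\Theta(2^{n/2})$ over all functions [2], and $\Theta(\sqrt n)$ over symmetric functions [1,3]. Some functions are much cheaper. Improving on a linear bound of Ishikawa [10], Boros, Crama and Rodríguez-Heck [3] proved that the positive monomial $P_n(x)=\prod_{i=1}^nx_i$ needs exactly $\lceil\log n\rceil-1$ auxiliary variables. They obtained the same value for parity, and logarithmic upper bounds for the exact and at least $k$-out-of-$n$ functions. (Logarithms are in base two.) More recently, Friedl, Gegő, Kabódi and Nemkin [8] proved lower bounds for quadratic penalties that encode comparisons and permutations.

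These results concern either the hardest functions in a class or particular functions. In this paper we consider the *easiest* ones. For the degree of the multilinear representation, the corresponding question was answered by Nisan and Szegedy [14]: every Boolean function that depends on $n$ variables has degree at least $(1-o(1))\log n$. No statement of this form holds for $q$. Since a negative monomial can be quadratized with one auxiliary variable [7], so can the disjunction $1-\prod_i(1-x_i)$.

However, all the variables of a disjunction play the same role, and so do the variables of the compactly quadratized functions just listed. This suggests two questions. Does a very compact quadratization force some variables to be interchangeable? If so, is $\log n$ the point at which this happens?

We show that the first answer is yes and the second is no. A Boolean function that can be quadratized with $m$ auxiliary variables has at most $2^{m^2-m\log m+O(m)}$ classes of interchangeable variables, and this is best possible. The point in question is therefore $\sqrt{\log n}+\frac14\log\log n$, up to an additive constant. For monotone Boolean functions it is asymptotic to $\log n/\log\log n$. We are not aware of an earlier unbounded lower bound that holds for all Boolean functions without interchangeable variables.

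Our starting point is a device of [3], which is to multiply the polynomials $g(x,y)$ over all $y$. There, the degree of the product is compared with a known lower bound. Here, we arrange for the product to vanish and deduce a normal form for $g$. The other ideas that we borrow are credited where they are used.

Section 2 gives the definitions and summarizes the results. Lower bounds are proved in Section 3 and matching constructions are given in Section 4. Section 5 derives further lower bounds, for functions that may have interchangeable variables.

## 2 Definitions, notations and summary of contributions.

We write $[n]=\{1,\dots,n\}$, $|x|=\sum_ix_i$, and $\langle\cdot,\cdot\rangle$ for the inner product. The *support* of a vector or of a linear form is the set of indices of its nonzero entries. Quadratizations are taken to be multilinear. When $g$ has $m$ auxiliary variables, we put $K=2^m$, and we call $y$ a *minimizer at* $x$ if $g(x,y)=f(x)$.

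A *subcube* is obtained by fixing some of the coordinates. The Hamming distance $\operatorname{dist}(x,Z)$ from $x$ to a subcube $Z$ is an affine function of $x$. The zero set of an affine function that is nonnegative on the cube is either empty or a subcube.

**Definition 2 Twins and blocks.** Two variables of $f$ are *twins* if exchanging them leaves $f$ unchanged. This defines an equivalence relation, whose classes are the *blocks* of $f$. Their number is denoted by $b(f)$. The function is *symmetric* if $b(f)=1$ and *twin-free* if $b(f)=n$.

**Definition 3 Asymmetric functions.** A function is *asymmetric* if the identity is the only permutation of the variables that leaves it unchanged. Asymmetric functions are twin-free.

**Definition 4 Monotone functions.** A function is *monotone* if $f(x)\le f(x')$ whenever $x\le x'$.

**Definition 5 Concave symmetric functions.** A symmetric function $f(x)=r(|x|)$ is *concave* if $r(k-1)+r(k+1)\le 2r(k)$ for $1\le k\le n-1$.

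Table 1 collects the bounds. Each lower bound holds for *every* function in the class. Each upper bound holds for *some* function in the class, for every sufficiently large $n$.

**Table 1** The smallest value of $q(f)$ in classes of Boolean functions of $n$ variables.

| Class | Lower bound | Upper bound |
|---|---|---|
| Twin-free, or asymmetric | $\sqrt{\log n}+\frac14\log\log n-O(1)$ | $\sqrt{\log n}+\frac14\log\log n+O(1)$ |
| Monotone and twin-free | $(1-o(1))\log n/\log\log n$ | $(1+o(1))\log n/\log\log n$ |
| Symmetric and not concave | $\log n-4$ | $\lceil\log n\rceil-1$ (see [3]) |

The first row follows from Corollaries 1 and 3, the second from Corollaries 2 and 4, and the third lower bound from Theorem 8.

The first lower bound remains true for functions with values in $\{0,\dots,R\}$, for any fixed $R$. Some restriction on the values is necessary, since $\sum_i i\,x_i$ is twin-free and needs no auxiliary variable. It also matters that Definition 1 preserves all the values of $f$, and not only its minimum points.

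## 3 Lower bounds.

We first describe the quadratizations of functions that take few values. We then use this description to count blocks.

### 3.1 Functions with few values.

Let $\mathcal A=\mathbb R[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)$, with basis $x_S=\prod_{i\in S}x_i$ for $S\subseteq[n]$. The reduction $x_i^2=x_i$, valid on the cube, lowers the degree of a monomial. This gives the following observation.

*Remark 1* Suppose that $p_1,\dots,p_t$ are multilinear polynomials of degree at most $d$ whose product vanishes on $\{0,1\}^n$. Then the product of their homogeneous parts of degree $d$ is zero in $\mathcal A$.

The next lemma is a form of Gottlieb's theorem on inclusion matrices [9]. It is closely related to the lemma of Linial and Radhakrishnan [13] used in [3]. We include the standard proof.

**Lemma 1** *Let $L$ be a linear form with support $U$, and let $F\in\mathcal A$ satisfy $LF=0$. If $x_S$ has a nonzero coefficient in $F$, then $|U|\le2|S\cap U|$.*

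*Proof* After rescaling the variables, $L=\sum_{i\in U}x_i$. Put $k=|S\cap U|$. For each $k$-subset $T$ of $U$, let $h(T)$ be the coefficient of $x_{T\cup(S\setminus U)}$ in $F$, so that $h\ne0$. Expanding the squares shows that
$$\sum_{|T'|=k+1}\Big(\sum_{T\subset T'}h(T)\Big)^2=\sum_{|T''|=k-1}\Big(\sum_{T\supset T''}h(T)\Big)^2+(|U|-2k)\sum_Th(T)^2,$$
where all sets are subsets of $U$. The left-hand side is zero because $LF=0$. Hence $|U|\le 2k$. □

The *graph* of a quadratic form $Q=\sum_{i<j}a_{ij}x_ix_j$ has vertex set $[n]$ and an edge $ij$ whenever $a_{ij}\neq0$. The following argument is in the spirit of Yu's work on the permanent rank [17].

**Lemma 2** *If $Q^t=0$ in $\mathcal A$, where $t\ge1$, then the graph of $Q$ has a vertex cover of size at most $4(t-1)$.*

*Proof* Let $k\le t-1$ be such that $Q^k\ne0$ and $Q^{k+1}=0$. Let $x_S$ have a nonzero coefficient in $Q^k$, so that $|S|=2k$. Choose a maximal independent set $A$ in the subgraph induced by $[n]\setminus S$, and put $B=[n]\setminus(S\cup A)$. Then $S\cup B$ is a vertex cover, and
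$$Q=Q_0+\sum_{j\in A}x_jL_j,$$
where $Q_0$ and the linear forms $L_j$ involve only variables indexed by $S\cup B$.

The terms of $Q^{k+1}$ that contain $x_j$ and no other variable indexed by $A$ add up to $(k+1)x_jL_jQ_0^k$. Thus $L_jQ_0^k=0$ for all $j\in A$. Every vertex of $B$ has a neighbor in $A$, so a generic linear combination $L$ of the $L_j$ has a support $U$ with $B\subseteq U\subseteq S\cup B$.

We have $LQ_0^k=0$, and $x_S$ has a nonzero coefficient in $Q_0^k$. Lemma 1 gives $|B|+|S\cap U|\le 2|S\cap U|$. Therefore $|B|\le2k$ and $|S\cup B|\le4k$. □

**Theorem 1** *Assume that $f$ takes at most $s$ values and that $g$ is a quadratization of $f$ with $m$ auxiliary variables. Then there is a set $J_0\subseteq[n]$ with $|J_0|\le4(sK-1)$ that contains $i$ or $j$ for every term $x_ix_j$ of $g$.*

*Proof* The product of the polynomials $g(x,y)-a$, over all $y\in\{0,1\}^m$ and all values $a$ of $f$, vanishes for every $x\in\{0,1\}^n$. It has at most $sK$ factors, and they all have the same quadratic part $Q(x)$. By Remark 1, $Q^{sK}=0$ in $\mathcal A$, and Lemma 2 applies. □

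Anti-concentration inequalities for quadratic polynomials (see [12] and the references there) lead to statements of the same kind, with a worse dependence on $K$. For $s=2$, Theorem 1 is sharp up to a factor of four: when $n=2K$, the quadratization of $P_n$ in [3] contains every term $x_ix_j$.

For a set $J\subseteq[n]$, we write $I=[n]\setminus J$ and $x=(z,u)$, where $z\in\{0,1\}^J$ and $u\in\{0,1\}^I$. The next theorem shows that, for a suitable $J$, the auxiliary variables can always make $g$ independent of $u$.

**Theorem 2** *Under the assumptions of Theorem 1, there exist a set $J$ with $|J|\le14s^2K^2$, vectors $w_i\in\mathbb R^m$ for $i\in I$, and a map $c:\{0,1\}^J\to\{0,1\}^m$ such that*
$$g(z,u,y)=g(z,0,y)+\sum_{i\in I}u_i\,\langle w_i,\,y-c(z)\rangle. \tag{1}$$
*Moreover, $g(z,0,c(z))$ is a value of $f$ for every $z$.*

*Proof* Let $J_0$ be given by Theorem 1. For any $J\supseteq J_0$, the polynomial $g$ is affine in $u$. The coefficient of $u_i$ has the form
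$$\lambda_i(z,y)=a_i(z)+\langle w_i,y\rangle,$$
where $a_i$ is affine and involves only variables indexed by $J_0$.

*Claim.* For every $J\supseteq J_0$ and every $z\in\{0,1\}^J$, there is a vector $y$ that is a minimizer at some point $(z,u)$ and for which fewer than $2sK$ of the numbers $\lambda_i(z,y)$, $i\in I$, are nonzero.

To see this, multiply the affine functions $u\mapsto g(z,u,y)-a$, over all values $a$ of $f$ and all $y$ that are minimizers at some $(z,u)$. The product vanishes on $\{0,1\}^I$. By Remark 1, a product of at most $sK$ linear forms $\sum_i\lambda_i(z,y)u_i$ is zero in $\mathcal A$. Consider the first factor at which the partial product becomes zero. It annihilates a nonzero element of degree at most $sK-1$, so by Lemma 1 its support has size at most $2(sK-1)$. This proves the claim.

For $J\supseteq J_0$, consider the linear space
$$C_J=\{(\langle w_i,t\rangle)_{i\notin J}\;:\;t\in\mathbb R^m\},$$
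which has dimension at most $m$. We enlarge $J_0$ in two stages.

First, apply the claim to $J_0$, with $z$ equal to zero and to each unit vector. Add all the resulting supports to $J_0$, and call the new set $J_1$. This adds at most $(|J_0|+1)\cdot2sK\le8s^2K^2$ indices. For each of these points $z$, the vector $(a_i(z))_{i\notin J_1}$ belongs to $C_{J_1}$. Since the $a_i$ are affine, the same is true for all $z$. Hence $(\lambda_i(z,y))_{i\notin J}\in C_J$ for all $J\supseteq J_1$ and all $z,y$.

Second, start from $J=J_1$. As long as $C_J$ contains a nonzero vector with fewer than $2sK$ nonzero entries, add the support of this vector to $J$. Each step lowers the dimension of $C_J$, so there are at most $m$ steps. The final set satisfies
$$|J|\le4sK+8s^2K^2+2msK\le14s^2K^2.$$

For this set $J$, let $c(z)$ be the vector provided by the claim. Then $(\lambda_i(z,c(z)))_{i\in I}$ lies in $C_J$ and has fewer than $2sK$ nonzero entries, so it is zero. Thus $a_i(z)=-\langle w_i,c(z)\rangle$, which proves (1). Finally, $g(z,u,c(z))$ does not depend on $u$, and it equals $f(z,u)$ for some $u$. □

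### 3.2 Functions with a bounded integer range.

Let $f$ take its values in $\{0,\dots,R\}$, and fix a representation (1) with $s=R+1$. A *displacement* is a vector $v=y-c(z)$, where $y$ is a minimizer at some point $(z,u)$.

The role of the variable $u_i$ is governed by the numbers $\langle w_i,v\rangle$. Displacements lie in $\{-1,0,1\}^m$, so a direct count would give about $3^{m^2}$ blocks. To reach $2^{m^2}$, we show that two displacements with the same support carry nearly the same information. Grouping pairs of auxiliary assignments by the set on which they differ is also the idea behind Lemma 5.1 of [8].

**Lemma 3** *Let $v$ and $v'$ be displacements with the same support. Put $\mu=(v+v')/2$ and $\delta=(v-v')/2$. Then*
$$\sum_{i\in I}\min\big(|\langle w_i,\mu\rangle|,\,|\langle w_i,\delta\rangle|\big)\le4R.$$

*Proof* Write $v=y-c$ and $v'=y'-c'$, where $c=c(z)$, $c'=c(z')$, and $y,y'$ are the corresponding minimizers. The vectors $\mu$ and $\delta$ have disjoint supports, and
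$$y=c+\mu+\delta,\qquad y'=c'+\mu-\delta.$$
Each coordinate of $c+\mu$ and of $c+\delta$ is a coordinate of $c$ or of $y$, so these two vectors are binary. Likewise, $c'+\mu$ and $c'-\delta$ are binary. For a function $\phi$ on $\{0,1\}^J\times\{0,1\}^m$, define
$$\begin{aligned}\Delta\phi={}&\big[\phi(z,y)+\phi(z,c)-\phi(z,c+\mu)-\phi(z,c+\delta)\big]\\&+\big[\phi(z',y')+\phi(z',c')-\phi(z',c'+\mu)-\phi(z',c'-\delta)\big].\end{aligned}$$

Let $G$ and $H$ be, respectively, the average and the minimum of $g$ over $u\in\{0,1\}^I$. If $\gamma_{kl}$ denotes the coefficient of $y_ky_l$ in $g$, then the first bracket of $\Delta G$ equals $\sum_{k<l}\gamma_{kl}(\mu_k\delta_l+\mu_l\delta_k)$, and the second bracket is its negative. Hence $\Delta G=0$.

By (1), we have
$$H(\zeta,\eta)=G(\zeta,\eta)-\tfrac12\sum_{i\in I}|\langle w_i,\eta-c(\zeta)\rangle|$$
for all $\zeta$ and $\eta$. With $\alpha_i=\langle w_i,\mu\rangle$ and $\beta_i=\langle w_i,\delta\rangle$, it follows that
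$$\Delta H=-\tfrac12\sum_{i\in I}\big(|\alpha_i+\beta_i|+|\alpha_i-\beta_i|-2|\alpha_i|-2|\beta_i|\big)=\sum_{i\in I}\min(|\alpha_i|,|\beta_i|).$$

Now $H\ge0$ everywhere, because $g\ge f\ge0$. Also, $H\le R$ at $(z,y)$ and $(z',y')$ by the definition of displacements, and at $(z,c)$ and $(z',c')$ by Theorem 2. Therefore $\Delta H\le4R$. □

**Theorem 3** *Let $R\ge1$ and $m\ge1$ be integers. If $f:\{0,1\}^n\to\{0,\dots,R\}$ has a quadratization with $m$ auxiliary variables, then*
$$b(f)\le\Big(\frac{2e(4R+1)2^m}{m}\Big)^m+32Rm\,m!\,3^m+14(R+1)^24^m. \tag{2}$$

*Proof* For each support of a displacement, choose one displacement with that support as a representative. There are at most $2^m$ representatives. For a displacement $v$, let $v^*$ be its representative, and put
$$\mu(v)=(v+v^*)/2,\qquad\delta(v)=(v-v^*)/2.$$
Both vectors belong to $\{-1,0,1\}^m$.

Let $\varepsilon=1/(8m\,m!)$. Call $i\in I$ *regular* if, for every displacement $v$, at least one of $|\langle w_i,\mu(v)\rangle|$ and $|\langle w_i,\delta(v)\rangle|$ is at most $\varepsilon$. By Lemma 3, at most $3^m\cdot4R/\varepsilon$ indices of $I$ are not regular. These indices and those of $J$ account for the last two terms of (2). To each regular index we now attach a list and a pattern.

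*The list.* Start with an empty list $\mathcal B_i$ and go through the displacements in a fixed order. If $\mu(v)$ or $\delta(v)$ lies in the linear span of the current list, do nothing. Otherwise, append $\mu(v)$ if $|\langle w_i,\mu(v)\rangle|\le\varepsilon$, and append $\delta(v)$ if not.

The list remains linearly independent, so at most $m$ binary choices are made. The step at which the next choice occurs is determined by the earlier choices. Hence there are at most $2^m$ possible final lists.

Every member of $\mathcal B_i$ has an inner product with $w_i$ of absolute value at most $\varepsilon$. By Cramer's rule, a vector $a\in\{-1,0,1\}^m$ in the span of $\mathcal B_i$ is a combination of its members with coefficients of absolute value at most $m!$. Therefore $|\langle w_i,a\rangle|\le1/8$. For each $v$, one of $\mu(v)$ and $\delta(v)$ is such a vector, and
$$v=v^*+2\delta(v)=-v^*+2\mu(v).$$
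So there is a sign $\sigma\in\{-1,1\}$, depending only on $v$ and $\mathcal B_i$, such that
$$|\langle w_i,v\rangle-\sigma\langle w_i,v^*\rangle|\le\tfrac14. \tag{3}$$

*The pattern.* Record which of the inequalities $\langle w_i,v^*\rangle>\tau$ hold, where $v^*$ ranges over the representatives and $\tau$ over $-R,-R+\frac12,\dots,R$. Raising every $\tau$ slightly changes none of the patterns, and places every $w_i$ in an open region of an arrangement of at most $h=(4R+1)2^m$ hyperplanes in $\mathbb R^m$. By the classical bound on the number of regions [4], there are at most $\sum_{k\le m}\binom hk\le(eh/m)^m$ patterns.

The first term of (2) thus bounds the number of pairs consisting of a list and a pattern. It remains to prove that regular indices $i,j$ with the same list and the same pattern are twins.

Suppose that they are not. Then there is a point $(z,u)$ at which exchanging $u_i$ and $u_j$ increases $f$ by at least 1. In particular $f(z,u)\le R-1$, and we may assume that $u_i=0$ and $u_j=1$. Let $y$ be a minimizer at $(z,u)$, and put $v=y-c(z)$, $\lambda_i=\langle w_i,v\rangle$ and $\lambda_j=\langle w_j,v\rangle$. Keep $y$ fixed and change both $u_i$ and $u_j$, then only $u_i$, then only $u_j$. Since $g\ge f\ge0$, we obtain, respectively,
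$$\lambda_i-\lambda_j\ge1,\qquad\lambda_i\ge1-R,\qquad\lambda_j\le R-1. \tag{4}$$

The sign $\sigma$ in (3) is the same for $i$ and $j$. Because the patterns agree, the numbers $\sigma\langle w_i,v^*\rangle$ and $\sigma\langle w_j,v^*\rangle$ differ by less than $\frac12$, or are both at most $-R$, or are both at least $R$. By (3), these three cases contradict the three inequalities of (4), in order. □

**Corollary 1** *Fix $R\ge1$. Every twin-free function $f:\{0,1\}^n\to\{0,\dots,R\}$, with $n\ge2$, satisfies*
$$q(f)\ge\sqrt{\log n}+\tfrac14\log\log n-O(1),$$
*where the constant depends only on $R$.*

*Proof* Let $m=\max(q(f),1)$. By (2), there is a constant $C>0$, depending only on $R$, such that
$$\log n\le m^2-m\log m+2Cm\le\big(m-\tfrac12\log m+C\big)^2.$$
Hence $m\ge\sqrt{\log n}+\frac12\log m-C$. In particular $\log m\ge\frac12\log\log n-O(1)$, and the result follows. □

### 3.3 Monotone functions.

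For monotone functions, we can discard a few variables so that the relevant inner products $\langle w_i,v\rangle$ are all nonnegative. This leaves far fewer possibilities. The final count below follows the idea of Chow's parameters [6].

**Theorem 4** *If a monotone Boolean function $f$ has a quadratization with $m\ge1$ auxiliary variables, then*
$$b(f)\le(2m+1)^m+(2^m+m)3^m+56\cdot4^m. \tag{5}$$

*Proof* Use (1) with $s=2$, so that $|J|\le56\cdot4^m$. For $v\in\{-1,0,1\}^m$, let $I^-(v)=\{i\in I:\langle w_i,v\rangle<0\}$. Define
$$V=\{v\in\{-1,0,1\}^m:|I^-(v)|\le K+m\},\qquad E=\bigcup_{v\in V}I^-(v).$$
Then $|E|\le(K+m)3^m$.

We claim that every zero $(z,u^*)$ of $f$ has a minimizer $y$ with $y-c(z)\in V$. Call such vectors $y$ *good*, and let $Z_y=\{u:g(z,u,y)=0\}$. This set is empty or a subcube, and on it $u_i=1$ for all $i\in I^-(y-c(z))$.

Suppose that $u^*$ lies in no $Z_y$ with $y$ good. For each good $y$ with $Z_y\neq\emptyset$, choose an index $i$ such that $u_i=1-u_i^*$ throughout $Z_y$. Let $D$ be the set of chosen indices, so that $|D|\le K$. Consider the subcube
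$$\Gamma=\{u:\ u\le u^*,\ u_i=u_i^*\text{ for all }i\in D\}.$$
By monotonicity $f(z,\cdot)$ vanishes on $\Gamma$, so the sets $Z_y$ cover $\Gamma$. Those with $y$ good do not meet $\Gamma$. If $y$ is not good, then membership in $Z_y$ requires $u_i=1$ for at least $m+1$ indices outside $D$. On $\Gamma$, each of these coordinates is either free or identically zero. So $Z_y$ contains at most a fraction $2^{-m-1}$ of $\Gamma$. Since $K$ such sets cannot cover $\Gamma$, the claim follows.

For $i\in I\setminus E$, we have $\langle w_i,v\rangle\ge0$ for all $v\in V$. Let $V_i$ be the set of those $v\in V$ for which equality holds.

Suppose that $V_i=V_j$. Take a zero $(z,u)$ of $f$ and a good minimizer $y$. The coefficients of $u_i$ and $u_j$ in $g(z,\cdot,y)$ are either both zero or both positive, and in the second case $u_i=u_j=0$. In both cases, exchanging $u_i$ and $u_j$ gives a zero of $f$. Hence $i$ and $j$ are twins.

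Finally, let $t_i\in\{-m,\dots,m\}^m$ be the sum of a maximal linearly independent subset of $V_i$. If $t_i=t_j$, then $\langle w_j,t_i\rangle=0$. Each summand of $t_i$ has a nonnegative inner product with $w_j$, so all these products vanish. Thus $V_i\subseteq V_j$, and by symmetry $V_i=V_j$. There are therefore at most $(2m+1)^m$ distinct sets $V_i$. □

The logarithm of the right-hand side of (5) is $m\log m+O(m)$, which gives the next result.

**Corollary 2** *Every monotone twin-free Boolean function of $n$ variables satisfies $q(f)\ge(1-o(1))\log n/\log\log n$ as $n\to\infty$.*

## 4 Upper bounds.

We now construct functions that match Corollaries 1 and 2.

### 4.1 Asymmetric functions.

**Lemma 4** *Let $\ell_i(y)=\beta_i+\langle w_i,y\rangle$, $i\in[n]$, be affine functions on $\{0,1\}^k$ with integer coefficients. Assume that $\sum_i\max(0,\ell_i(y))$ is equal to a constant $C$. For $y\in\{0,1\}^k$, let*
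$$Z_y=\{x\in\{0,1\}^n:\ x_i=1\text{ if }\ell_i(y)>0,\ \ x_i=0\text{ if }\ell_i(y)<0\}.$$
*Then the Boolean function $f$ with zero set $\bigcup_yZ_y$ satisfies $q(f)\le k+1$.*

*Proof* Let $M=\sum_i\|w_i\|_1$ and
$$g(x,y,y_0)=Cy_0-\sum_{i=1}^nx_i\big(\beta_iy_0+\langle w_i,y\rangle\big)+(1-y_0)(1+M|y|).$$
If $y_0=0$, then $g\ge1$, with equality at $y=0$. If $y_0=1$, then
$$g=\sum_i\big(\max(0,\ell_i(y))-x_i\ell_i(y)\big).$$
Each summand is a nonnegative integer, and they all vanish exactly when $x\in Z_y$. □

A Boolean function $\theta$ on $\{0,1\}^k$ is a *threshold function* if some affine function is positive where $\theta=1$ and negative where $\theta=0$. The affine function can be chosen with integer coefficients. Let $N(k)$ be the number of threshold functions. Kahn, Komlós and Szemerédi [11, Section 4] proved that
$$\log N(k)=k^2-k\log k+O(k). \tag{6}$$
Our construction uses threshold functions of the auxiliary variables as indices for the original variables.

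**Theorem 5** *Let $k\ge3$ and $4k-2\le n\le N(k)$. There is an asymmetric Boolean function $f$ of $n$ variables with $q(f)\le k+1$.*

*Proof* For $a\in\{0,1\}^k$, write $\theta^a(y)=\theta(y\oplus a)$, where $\oplus$ is addition modulo two. This defines a group action on threshold functions, with orbits of size at most $2^k$.

Choose an integer affine function $\ell^0_\theta$ representing each $\theta$, and put
$$\ell_\theta(y)=\sum_{a\in\{0,1\}^k}\ell^0_{\theta^a}(y\oplus a).$$
Each summand is affine in $y$ and represents $\theta$, so $\ell_\theta$ also represents $\theta$. In addition, $\ell_{\theta^a}(y)=\ell_\theta(y\oplus a)$ for all $a$. Consequently, for any union of orbits $\Theta$, the sum $\sum_{\theta\in\Theta}\max(0,\ell_\theta(y))$ does not depend on $y$.

Start with the set $\Theta$ of the $2k$ functions $y_j$ and $1-y_j$. Add orbits one at a time, and stop when the next orbit would make $|\Theta|$ exceed $n-(2k-2)$. This must happen, since $n\le N(k)$. Then $n=|\Theta|+(2k-2)+t$ with $0\le t<2^k$.

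Let $\mathcal F$ consist of the following subcubes of $\{0,1\}^k$:

1. $F_j=\{y:y_j=0\}$, for $1\le j\le k$;
2. $G_j=\{y:y_1=1,\ y_2=\dots=y_j=0\}$, for $2\le j\le k-1$;
3. any $t$ distinct single points.

Apply Lemma 4 to the $n$ functions $\ell_\theta$, $\theta\in\Theta$, and $-\operatorname{dist}(y,F)$, $F\in\mathcal F$. The functions of the second kind are nonpositive, so the hypothesis of the lemma holds. We obtain a Boolean function $f$ with $q(f)\le k+1$.

Let $\rho$ be a permutation of the variables that preserves $f$. Since $\Theta$ contains all $y_j$ and $1-y_j$, the subcubes $Z_y$ are pairwise at distance at least two. They are therefore the connected components of the zero set of $f$ in the graph of the cube. Thus $\rho$ induces a permutation $\varphi$ of $\{0,1\}^k$ such that
$$\operatorname{sign}\ell_{\rho(i)}(\varphi(y))=\operatorname{sign}\ell_i(y)\qquad\text{for all }i,y. \tag{7}$$

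The members of $\mathcal F$ are exactly the nonempty zero sets of the $\ell_i$, so $\varphi$ permutes them. It fixes each $G_j$, which is the only member of its size. Among the $F_j$, only $F_1$ is disjoint from $G_2$. For $j\ge2$, the set $F_j$ contains exactly $k-j$ of the sets $G_2,\dots,G_{k-1}$. So $\varphi$ fixes every $F_j$, and it is the identity. The $\ell_i$ have pairwise distinct sign vectors, so (7) shows that $\rho$ is the identity. □

**Corollary 3** *For every sufficiently large $n$, there is an asymmetric Boolean function of $n$ variables with*
$$q(f)\le\sqrt{\log n}+\tfrac14\log\log n+O(1).$$

*Proof* Let $k$ be the smallest integer with $N(k)\ge n$, and put $j=k-1$. By (6), for a constant $C$ and all large $n$,
$$\log n>\log N(j)\ge\big(j-\tfrac12\log j-C\big)^2.$$
Hence $j\le\sqrt{\log n}+\frac12\log j+C$. This gives first $j=O(\sqrt{\log n})$, and then $j\le\sqrt{\log n}+\frac14\log\log n+O(1)$. In particular $n\ge4k-2$ for large $n$, and Theorem 5 applies. □

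*Remark 2* Take $n=N(m-1)$ in Theorem 5 and compare with Theorem 3. The largest number of blocks of a Boolean function with $q(f)\le m$ is seen to be $2^{m^2-m\log m+O(m)}$.

### 4.2 Monotone functions.

Call a set $S\subseteq[k]$ *initial* for a permutation $\pi$ of $[k]$ if $\pi(S)=\{1,\dots,|S|\}$. Then
$$\sum_{j\in S}\pi(j)\ge\frac{|S|(|S|+1)}2, \tag{8}$$
with equality if and only if $S$ is initial. Castillo and Ferroni [5] used these inequalities, with the right-hand side encoded by a few binary coordinates, to construct 0/1-polytopes with almost factorially many facets. We use the same idea, and enforce the encoding by a quadratic penalty.

Given a set $\Pi$ of permutations of $[k]$, let $f_\Pi$ be the Boolean function of the variables $x_\pi$, $\pi\in\Pi$, defined as follows: $f_\Pi(x)=0$ if and only if some set $S$ with $\emptyset\ne S\ne[k]$ is initial for every $\pi$ with $x_\pi=1$. This function is monotone.

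**Theorem 6** *Let $k\ge4$. For every $\Pi$, we have $q(f_\Pi)\le k+O(\log^2k)$. If $2\cdot4^k\le n\le k!$, then $\Pi$ can be chosen so that $|\Pi|=n$ and $f_\Pi$ is twin-free.*

*Proof* Let $l=\lceil\log(k+1)\rceil$. We use auxiliary variables $y\in\{0,1\}^k$, $d_a$ for $0\le a<l$, and $p_{ab}$ for $0\le a<b<l$. Define
$$\Phi=\Big(|y|-\sum_a2^ad_a\Big)^2+\sum_{a<b}\big(d_ad_b-2p_{ab}(d_a+d_b)+3p_{ab}\big),$$
$$\Lambda=\sum_a\frac{4^a+2^a}2\,d_a+\sum_{a<b}2^{a+b}p_{ab}.$$
The second sum in $\Phi$ consists of Rosenberg's penalties [15]. Thus $\Phi$ is a nonnegative integer, and it vanishes exactly when $d$ is the binary expansion of $|y|$ and $p_{ab}=d_ad_b$ for all $a<b$. In that case $\Lambda=|y|(|y|+1)/2$.

By [3, Theorem 9], the function $\prod_jy_j+\prod_j(1-y_j)$ has a quadratization $h(y,y')$ with $2(\lceil\log k\rceil-1)$ further auxiliary variables. Put $M=1+|\Pi|\max\Lambda$ and
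$$g=\sum_{\pi\in\Pi}x_\pi\Big(\sum_{j=1}^k\pi(j)y_j-\Lambda\Big)+M\Phi+h(y,y').$$

If $\Phi\ne0$, then $g\ge1$. If $\Phi=0$, then by (8) the coefficient of $x_\pi$ is a nonnegative integer, which vanishes exactly when the support of $y$ is initial for $\pi$. Hence the minimum of $g$ is 0 when $f_\Pi(x)=0$, and at least 1 otherwise. The value 1 is always attained with $y$, $d$ and $p$ equal to zero. So $g$ is a quadratization of $f_\Pi$.

For the second statement, let $S\ne T$ be nonempty proper subsets of $[k]$. The set $S$ is initial for $|S|!\,(k-|S|)!\ge4$ permutations, and $T$ is initial for at most half of them. For each ordered pair $(S,T)$, put into $\Pi$ two permutations for which $S$ is initial and $T$ is not. This uses at most $2\cdot4^k$ permutations. Complete $\Pi$ arbitrarily to size $n$.

Given $\pi\ne\pi'$ in $\Pi$, choose a nonempty proper set $S$ that is initial for $\pi$ but not for $\pi'$. Let $x$ select the members of $\Pi$ for which $S$ is initial, so that $f_\Pi(x)=0$. Now exchange $x_\pi$ and $x_{\pi'}$. The set $S$ is not initial for the newly selected $\pi'$. For every other nonempty proper set $T$, one of the two permutations chosen for $(S,T)$ is still selected. So the value of $f_\Pi$ becomes 1. □

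Taking the smallest $k$ with $k!\ge n$, and noting that $(k-1)!\ge2\cdot4^k$ for large $k$, we obtain the following.

**Corollary 4** *For every sufficiently large $n$, there is a monotone twin-free Boolean function of $n$ variables with $q(f)\le(1+o(1))\log n/\log\log n$.*

## 5 Further lower bounds.

Theorem 1 also applies to functions with large blocks. Its first consequence is that bounded conjunctions of disjunctions are the only Boolean functions with a bounded number of auxiliary variables.

Let $\kappa(f)$ be the least number of clauses in a conjunctive normal form of $f$. Equivalently, it is the least number of subcubes whose union is the zero set of $f$.

**Theorem 7** *Every Boolean function with $\kappa(f)\ge2$ satisfies*
$$\log\log\kappa(f)-4\le q(f)\le\kappa(f).$$
*A family of Boolean functions has bounded $q$ if and only if it has bounded $\kappa$.*

*Proof* Let $m=q(f)$, and let $J_0$ be given by Theorem 1 with $s=2$. Once $y$ and the variables indexed by $J_0$ are fixed, $g$ is a nonnegative affine function, whose zero set is empty or a subcube. Hence $\log\kappa(f)\le|J_0|+m\le2^{m+4}$.

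The upper bound uses one auxiliary variable per subcube, much as in [16]. If the zero set of $f$ is the union of the subcubes $Z_1,\dots,Z_\kappa$, let
$$g(x,y)=\frac{(|y|-1)(|y|-2)}2+\sum_{t=1}^\kappa y_t\operatorname{dist}(x,Z_t).$$
This is a nonnegative integer, equal to 1 at $y=0$. It vanishes for some $y$ if and only if $x$ lies in some $Z_t$. This argument is also valid when $\kappa(f)\le1$. □

The lower bound is best possible up to the additive constant. Indeed, parity has $\kappa=2^{n-1}$ and $q=\lceil\log n\rceil-1$ [3].

The second consequence is a dichotomy for symmetric functions with few values. It explains, up to an additive constant, the contrast between positive and negative monomials.

**Theorem 8** *Let $f(x)=r(|x|)$ be a symmetric function that takes at most $s$ values. If $f$ is concave, then $q(f)\le2s-2$. Otherwise, $q(f)\ge\log n-\log(4s+1)$.*

*Proof* Put $\gamma_k=2r(k)-r(k-1)-r(k+1)$. As in [1, Corollary 2.4],
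$$f(x)=r(0)+(r(1)-r(0))|x|+\sum_{k=1}^{n-1}\gamma_k\min(0,k-|x|).$$
If $f$ is concave, then $\gamma_k\ge0$, and each nonzero term of the sum equals $\min_{y_k}\gamma_ky_k(k-|x|)$. The sequence $r$ has at most $s-1$ increasing steps and at most $s-1$ decreasing steps. It therefore has at most $2s-1$ distinct slopes, and at most $2s-2$ of the $\gamma_k$ are nonzero.

Now suppose that $\gamma_k<0$ for some $k$. Let $g$ be a quadratization of $f$, let $J_0$ be given by Theorem 1, and put $n'=n-|J_0|$. It suffices to prove that $n'\le K$, since then $n\le(4s+1)K$. We may assume that $n'\ge2$.

Choose $z\in\{0,1\}^{J_0}$ such that $k'=k-|z|$ satisfies $1\le k'\le n'-1$. Let $|u|=k'$, and let $y$ be a minimizer at $(z,u)$. In the affine function $g(z,\cdot,y)$, the coefficient of $u_i$ is at least $r(k+1)-r(k)$ if $u_i=0$, and at most $r(k)-r(k-1)$ if $u_i=1$. The first number is larger than the second, so $y$ determines $u$. Hence $K\ge\binom{n'}{k'}\ge n'$. □

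The concave symmetric Boolean functions are the constants, the disjunction, the negated conjunction and the not-all-equal function. Every other symmetric Boolean function needs more than $\log n-4$ auxiliary variables.

## 6 Conclusions

We have determined, up to an additive constant, the smallest number of auxiliary variables needed by a Boolean function of $n$ variables without twins. It is $\sqrt{\log n}+\frac14\log\log n+O(1)$, and the answer is the same for asymmetric functions. For monotone twin-free Boolean functions it is $(1+o(1))\log n/\log\log n$, and for non-concave symmetric Boolean functions it is $\log n+O(1)$.

Several questions remain. Theorem 3 holds for every range $\{0,\dots,R\}$, but we have shown it to be sharp only for fixed $R$. For monotone functions, a gap remains in the lower-order terms. Finally, when $\Pi$ contains all $k!$ permutations, $f_\Pi$ is invariant under a transitive group of permutations of its variables. We do not know whether a twin-free Boolean function with this property can be quadratized with $o(\log n/\log\log n)$ auxiliary variables.

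## References

1. Anthony, M., Boros, E., Crama, Y., Gruber, A.: Quadratization of symmetric pseudo-Boolean functions. Discrete Applied Mathematics **203**, 1–12 (2016)
2. Anthony, M., Boros, E., Crama, Y., Gruber, A.: Quadratic reformulations of nonlinear binary optimization problems. Mathematical Programming **162**, 115–144 (2017)
3. Boros, E., Crama, Y., Rodríguez-Heck, E.: Compact quadratizations for pseudo-Boolean functions. Journal of Combinatorial Optimization **39**, 687–707 (2020). Theorem numbers refer to the manuscript of August 3, 2018
4. Buck, R.C.: Partition of space. American Mathematical Monthly **50**, 541–544 (1943)
5. Castillo, F., Ferroni, L.: Almost factorial many facets for 0/1-polytopes. arXiv:2608.27247 (2026)
6. Chow, C.K.: On the characterization of threshold functions. In: Symposium on Switching Circuit Theory and Logical Design, pp. 34–38 (1961)
7. Freedman, D., Drineas, P.: Energy minimization via graph cuts: settling what is possible. In: CVPR 2005, vol. 2, pp. 939–946 (2005)
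8. Friedl, K., Gegő, L., Kabódi, L., Nemkin, V.: Succinct QUBO formulations for permutation problems by sorting networks. arXiv:2603.07579 (2026)
9. Gottlieb, D.H.: A certain class of incidence matrices. Proceedings of the American Mathematical Society **17**, 1233–1237 (1966)
10. Ishikawa, H.: Transformation of general binary MRF minimization to the first-order case. IEEE Transactions on Pattern Analysis and Machine Intelligence **33**, 1234–1249 (2011)
11. Kahn, J., Komlós, J., Szemerédi, E.: On the probability that a random ±1-matrix is singular. Journal of the American Mathematical Society **8**, 223–240 (1995)
12. Kwan, M., Sauermann, L.: Resolution of the quadratic Littlewood–Offord problem. arXiv:2312.13826 (2023)
13. Linial, N., Radhakrishnan, J.: Essential covers of the cube by hyperplanes. Journal of Combinatorial Theory, Series A **109**, 331–338 (2005)
14. Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. Computational Complexity **4**, 301–313 (1994)
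15. Rosenberg, I.G.: Reduction of bivalent maximization to the quadratic case. Cahiers du Centre d'Études de Recherche Opérationnelle **17**, 71–74 (1975)
16. Rother, C., Kohli, P., Feng, W., Jia, J.: Minimizing sparse higher order energy functions of discrete variables. In: CVPR 2009, pp. 1382–1389 (2009)
17. Yu, Y.: The permanent rank of a matrix. Journal of Combinatorial Theory, Series A **85**, 237–242 (1999)
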